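\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\lb}{\bar\lambda}

\begin{document}

\begin{center}
{\LARGE Lower Bounds for Branch-and-Bound with Lasserre\\[1ex]
Relaxations under Random Ellipsoidal Uncertainty}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

{\small\centerline{\bf Abstract}\smallskip\noindent
Buchheim and De Santis solve combinatorial problems under ellipsoidal
uncertainty by a branch-and-bound algorithm with very cheap nodes. We
ask how many nodes can be avoided by better branching or by stronger
relaxations. We consider assignments, spanning trees, and tours with
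$k$ edges in complete graphs, with unit expected costs and a random
covariance matrix having uniform eigenvalues and Haar distributed
eigenvectors. The following holds with high probability. With the
second-order cone bound, the best tree saves a factor
$\exp(\Theta(\sqrt k\log^{3/2}k))$ over complete enumeration, and
general disjunctions and cutting planes in the original variables do
not improve this order. With level $d=o(\log k/\log\log k)$ of the
Lasserre hierarchy, applied to the exact convex hull in every node,
branching on variables saves only $2^{o(k)}$. For the same levels and
arbitrary disjunctions, imposed on the original variables of the
lifted formulation, the saving is at most $(\log k)^{O(dk)}$, so that
$k^{(1-o(1))k}$ nodes remain. For tours, this last bound assumes that
only 2-factor inequalities are lifted; if all valid inequalities are
lifted, we obtain $k^{(1/2-o(1))k}$ nodes.

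\bigskip\noindent
{\bf Keywords.} Robust Optimization, Branch-and-Bound, SOCP, Lasserre
Hierarchy\par}

\section{Introduction}

Let $X\subseteq\{0,1\}^n$ be the feasible set of a combinatorial
optimization problem. If the cost vector may vary in an ellipsoid with
center $c$, minimizing the worst-case cost amounts to solving
\begin{equation}\label{P}\tag{P}
  \min_{x\in X}\; c^\top x+\sqrt{x^\top Qx}\;,
\end{equation}
where the positive definite matrix $Q$ describes the shape of the
ellipsoid. Buchheim and De Santis~\cite{BDS} attack~\eqref{P} by
branching on variables. In each node they solve a second-order cone
program (SOCP) over a relaxation of $\conv X$ given by a separation
oracle. Their active set method \texttt{EllAS} takes $O(n^2)$ time per
iteration, and in their experiments it needs fewer than thirty
iterations per node on average. What stops the algorithm is the number
of nodes, which exceeds two million for spanning trees on 13 vertices
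and for tours on 14 vertices.

Substantial progress thus requires smaller trees. One may try an
oracle that knows more inequalities, disjunctions more general than
$x_e=0\vee x_e=1$, or a lifted relaxation in place of the SOCP, such as
a level of the hierarchies of Sherali and Adams~\cite{SA} or
Lasserre~\cite{Las}. We prove limits for these remedies and for their
combinations. The hard instances are not specially designed. They are
the random assignment, spanning tree, and traveling salesman instances
on complete (bipartite) graphs from~\cite{BDS}, with one change: we
obtain the eigenvectors of $Q$ by orthonormalizing Gaussian vectors
instead of uniform vectors from a cube.

If feasible solutions have $k$ edges, these problems have
$|X|=k^{(1-o(1))k}$ solutions. We call the ratio between $|X|$ and the
number of leaves of a tree its \emph{saving}. With high probability,
the largest possible saving is as follows, for some absolute constant
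$\varepsilon_0>0$ and all levels
$1\le d\le\varepsilon_0\log k/\log\log k$.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
 & branching on variables & arbitrary disjunctions\\
\hline
SOCP & $\exp(\Theta(\sqrt k\log^{3/2}k))$ & $\exp(\Theta(\sqrt k\log^{3/2}k))$\\
\hline
level $d$, at least & $\exp(k^{3/4})$ & $(\log k)^{(1-o(1))k}$\\
level $d$, at most & $\exp(k^{1-\varepsilon_0/d})$ & $(\log k)^{O(dk)}$\\
\hline
\end{tabular}
\end{center}
Every node may use the exact convex hull of the solutions it contains.
In the left column, the hierarchy may be applied to this hull. In the
right column, it is applied to $\conv X$, and the hull of the node
constrains the original variables. For tours, the bottom right entry is
proved when the hierarchy is applied to the 2-factor polytope; for the
traveling salesman polytope itself we prove that
$|X|^{1/2}(\log k)^{-O(dk)}$ leaves are needed. The last row is our
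main result.

The closest earlier result known to us is due to Dyer, Frieze, and
McDiarmid~\cite{DFM}; see also~\cite{BCPP}. For random quadratic
assignment problems of size $k$, they show that $k^{(1-o(1))k/4}$ nodes
are needed when branching on single assignments and using a linear
programming bound. Our proofs also cover independent uniform quadratic
costs. They give the optimal exponent $1$ in place of $1/4$, for
arbitrary disjunctions and for semidefinite relaxations of
superpolynomial size. Lower bounds for general disjunctions and linear
relaxations were proved in~\cite{DT,DDM,GP}, for constructed polytopes,
their perturbations, and random formulas. Buchheim~\cite{Buc} showed
that robust problems can require exponentially many calls to an
optimization oracle. There the difficulty is that the feasible set is
unknown, whereas here it is known completely.

The main obstacle is that the tree may depend on $Q$. A large
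integrality gap at the root is therefore not enough; we need a gap in
every large set of solutions simultaneously. We obtain it from two
deterministic statements. The first one finds many short exchanges in
any large set of perfect matchings. The second one turns these
exchanges into a feasible point of the hierarchy, using only a bound on
the entries and on the norm of a matrix. The moments of this point have
the product form of Kirkwood~\cite{Kir}. Moments of this kind were used
for the planted clique problem in~\cite{FK,MPW,HKPRS}, and our analysis
borrows the idea of factorizing the moment matrix from Barak et
al.~\cite{BHKKMP}. For a single relaxation of a related random problem,
sparse principal component analysis, lower bounds are known at much
higher levels~\cite{PR}. They do not address branching.

Section~\ref{sec:model} fixes the model and states the results.
Section~\ref{sec:random} collects properties of $Q$ and derives the
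lower bound for the SOCP. The two deterministic statements are proved
in Sections~\ref{sec:moments} and~\ref{sec:leaves}, and the lower
bounds for the hierarchy follow in Section~\ref{sec:lower}. In
Section~\ref{sec:upper} we construct the trees that give the upper
bounds. Section~\ref{sec:conc} lists what remains open.

\section{Instances, Bounds, and Trees}\label{sec:model}

Throughout, $X$ consists of the incidence vectors of the perfect
matchings of $K_{k,k}$, of the spanning trees of $K_{k+1}$, or of the
tours of $K_k$. Thus every $x\in X$ has $k$ ones,
$k^2/3\le n\le k^2$, and $|X|$ equals $k!$, $(k+1)^{k-1}$, or
$(k-1)!/2$. We identify binary vectors with their supports and write
$\ell:=\log k$ for the natural logarithm. The number $k$ is
sufficiently large, and ``w.h.p.'' means with probability tending to
one as $k\to\infty$. The symbols $C$ and $c_1,c_2,\dots$ denote
positive absolute constants, where $C$ may change from line to line.

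We let $c$ be the all-ones vector and
$Q=O\operatorname{diag}(\lambda_1,\dots,\lambda_n)O^\top$, where the
$\lambda_i$ are uniform in $[0,1]$, the orthogonal matrix $O$ is Haar
distributed, and all of these are independent. Since $c^\top x=k$ is
constant, Problem~\eqref{P} and its SOCP relaxation are equivalent to
minimizing
\[
  q(x):=x^\top Qx\;.
\]
Let $q^*:=\min_{x\in X}q(x)$.

\subsection{Dual bounds}

Consider a node containing the set $S\subseteq X$ of solutions. No
matter which valid inequalities are separated, its SOCP bound, in terms
of $q$, is at most
\[
  \beta_0(S):=\min\{q(z)\mid z\in\conv S\}\;.
\]
For $d\ge1$ and $Y\subseteq\{0,1\}^n$, let $R_d(Y)$ be the convex set
of linear functionals $L$ on the polynomials of degree at most $3d$
such that $L(1)=1$, $L(p)=0$ whenever $p$ vanishes on $Y$, and
\begin{equation}\label{eq:hier}
  L(p^2a_1\cdots a_d)\ge0
\end{equation}
for all $p$ of degree at most $d$ and all affine functions
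$a_1,\dots,a_d$ that are nonnegative on $Y$. These conditions include
the Lasserre and Sherali--Adams constraints of level $d$ for a complete
linear description of $\conv Y$. Writing $L(x)$ for the vector with
entries $L(x_e)$, we define for $S\subseteq Y$
\[
  \beta_d(S\mid Y):=\inf\{L(q)\mid L\in R_d(Y),\ L(x)\in\conv S\}\;.
\]
This bound can only grow when $S$ or $Y$ shrinks. All bounds are
$+\infty$ for $S=\emptyset$.

For upper bounds we use a much weaker relaxation, the \emph{basic SDP
bound}. Here $L$ is defined on quadratic polynomials, with $L(1)=1$,
$L(p^2)\ge0$ for affine $p$, $L(x_e^2)=L(x_e)$, $L(x_ex_f)\ge0$, and
$L(x_e(c^\top x-k))=0$. Moreover, $L(x)$ satisfies the branching
constraints and the standard linear formulation used in~\cite{BDS}.

\subsection{Main results}

A leaf of a finished tree has a bound of at least $q^*$, up to the
optimality tolerance. As $q^*\le k$, an absolute tolerance of at most
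$1/2$ in~\eqref{P} is covered by asking only for a bound of at least
\[
  \tau:=q^*-\sqrt k\;.
\]
For arbitrary disjunctions, we use nothing about the tree except that
its leaves cover $X$. The tree may depend on $Q$ in any way.

\begin{theorem}\label{thm:socp}
W.h.p., every cover of $X$ by sets $S$ with $\beta_0(S)\ge\tau$ has at
least $|X|\exp(-C\sqrt k\,\ell^{3/2})$ members.
\end{theorem}

Let $\varepsilon_0:=10^{-7}$. The next two statements hold w.h.p.\
simultaneously for all integers $1\le d\le\varepsilon_0\ell/\log\ell$.

\begin{theorem}\label{thm:var}
Every tree that branches on variables, and in which the solution set
$S$ of each leaf satisfies $\beta_d(S\mid S)\ge\tau$, has at least
$|X|\exp(-k^{1-\varepsilon_0/d})$ leaves.
\end{theorem}

\begin{theorem}\label{thm:gen}
Consider a cover of $X$ by sets $S\subseteq X$ with
$\beta_d(S\mid\hat X)\ge\tau$.
\begin{itemize}
\item[(a)] For assignments and spanning trees with $\hat X=X$, and for
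  tours with $\hat X$ the set of 2-factors of $K_k$, it has at least
  $|X|\,\ell^{-Cdk}$ members.
\item[(b)] For tours with $\hat X=X$, it has at least
  $|X|^{1/2}\ell^{-Cdk}$ members.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:upper}
W.h.p., there are trees in which each leaf has a bound of at least
$q^*$ and the number of leaves is at most
\begin{itemize}
\item[(a)] $|X|\exp(-c_1\sqrt k\,\ell^{3/2})$, with branching on
  variables and the SOCP bound of~\cite{BDS};
\item[(b)] $|X|\exp(-k^{3/4})$, with branching on variables and the
  basic SDP bound;
\item[(c)] $|X|(C/\ell)^k$, with branching on sums of variables and the
  basic SDP bound.
\end{itemize}
\end{theorem}

\section{Properties of the Random Instances}\label{sec:random}

Write $Q=\lb I+W$, where $\lb$ is the mean of the eigenvalues. For
binary vectors with $k$ ones,
\begin{equation}\label{eq:q}
  q(x)=\lb k+x^\top Wx\;.
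\end{equation}
W.h.p.\ we have $\lb\ge1/3$ and $\|W\|_F^2\ge n/13$. From now on we fix
eigenvalues with these properties. Then $W$ has trace zero and an
orthogonally invariant distribution, so $\E W=0$.

The distribution of $W$ does not change if $O$ is drawn from $SO(n)$,
and the map $O\mapsto W$ is 2-Lipschitz in the Frobenius norm.
Concentration of measure on $SO(n)$ \cite[Theorem~5.17]{Mec} therefore
yields, for every $K$-Lipschitz function $\varphi$ and every $s>0$,
\begin{equation}\label{eq:conc}
  \Pr\big(|\varphi(W)-\E\varphi(W)|>Ks\big)\le2\exp(-c_2ns^2)\;.
\end{equation}
In particular, $\varphi(W)$ has variance at most $CK^2/n$. Note that
$x^\top Wy$ has mean zero and Lipschitz constant $\|x\|\|y\|$. For a
principal submatrix $W_J$, a $\frac14$-net of the unit sphere with at
most $9^{|J|}$ points~\cite[Chapter~4]{Ver} gives the following bound
for the operator norm:
\begin{equation}\label{eq:net}
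  \Pr(\|W_J\|>s)\le2\cdot9^{|J|}\exp(-c_2ns^2/4)\;.
\end{equation}

Invariance under sign changes shows that distinct entries above the
diagonal of $W$ are uncorrelated. Let $\sigma^2$ be their common
variance. The entry $W_{12}$ is distributed as $(W_{11}-W_{22})/2$, and
$\E W_{11}W_{22}\le0$ because the trace vanishes. Hence
$\E W_{11}^2\le2\sigma^2$ and $\|W\|_F^2\le n(n+1)\sigma^2$, so that
$\sigma^2\ge1/(14k^2)$.

We call $\gamma_1,\dots,\gamma_m\in\{0,\pm1\}^n$, together with
distinct coordinates $e_1,\dots,e_m$, an \emph{$(m,D)$-system} if
$(\gamma_i)_{e_i}=1$ for all $i$, each support has at most $\ell^4$
elements, and each support meets at most $D$ of the supports, its own
included. We write $i\sim j$ if the supports of $\gamma_i$ and
$\gamma_j$ meet.

\begin{lemma}\label{lem:random}
There is $\Delta=C\sqrt{k\ell}\ge\sqrt k$ such that w.h.p.\ all of the
following hold:
\begin{itemize}
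\item[(i)] $|x^\top Wy|\le\Delta$ for all binary $x,y$ with at most $k$
  ones;
\item[(ii)] $|W_{ef}|\le C\sqrt\ell/k$ for all $e,f$, and
  $\|W_J\|\le C\sqrt{|J|\ell}/k$ for all $J$;
\item[(iii)] every $(m,D)$-system with $k\le m\le k^{1.04}$ and
  $D\le k^{0.04}$ satisfies
  \[
    \Phi:=\sum_{i\not\sim j}W_{e_ie_j}\,\gamma_i^\top W\gamma_j
    \ge\frac{m^2}{20k^2}\;,
  \]
  where the sum is over ordered pairs.
\end{itemize}
\end{lemma}
\begin{proof}
Items (i) and (ii) follow from~\eqref{eq:conc} and~\eqref{eq:net} by
union bounds, since there are at most $(n+1)^j$ sets of at most $j$
coordinates.

For (iii), fix a system. Each summand has expectation $\sigma^2$, so
$\E\Phi\ge\sigma^2m(m-D)$. Let $\varphi_\pm$ be the Euclidean norm of
the vector $(W_{e_ie_j}\pm\gamma_i^\top W\gamma_j)_{i\not\sim j}$; then
$4\Phi=\varphi_+^2-\varphi_-^2$. The matrix with columns $\gamma_i$ has
squared norm at most $\ell^4D$, so $\varphi_\pm$ is
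$k^{0.05}$-Lipschitz. Each entry of the vector has mean zero and is
$(1+\ell^4)$-Lipschitz, so $\E\varphi_\pm^2\le C\ell^8m^2/k^2$. We
apply~\eqref{eq:conc} with $s=k^{-1/4}$, together with the variance
bound. Except with probability $4\exp(-c_2k^{3/2}/3)$, both
$\varphi_\pm$ are within $2k^{-0.2}$ of $(\E\varphi_\pm^2)^{1/2}$. In
that case,
\[
  |\Phi-\E\Phi|\le Ck^{-0.2}\ell^4m/k=o(m^2/k^2)\;.
\]
There are at most $\exp(k^{1.05})$ systems, so a union bound applies.
\end{proof}

The lower bound for the SOCP now follows from a midpoint argument, a
standard tool in the linear case; see, e.g.,~\cite{DS}. Note that
$\tau\ge\lb k-2\Delta$ by~\eqref{eq:q} and~(i).

\begin{proof}[Proof of Theorem~\ref{thm:socp}]
Let $\beta_0(S)\ge\tau$ and $x,y\in S$. The midpoint $z=(x+y)/2$
satisfies $\|z\|^2=k-|x\setminus y|/2$ and $z^\top Wz\le\Delta$. Thus
\[
  \lb k-2\Delta\le q(z)\le\lb k-\lb\,|x\setminus y|/2+\Delta\;,
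\]
so $|x\setminus y|\le18\Delta$. It follows that
$|S|\le(n+1)^{36\Delta}\le\exp(C\sqrt k\,\ell^{3/2})$.
\end{proof}

This proof also applies to the shortest path instances of~\cite{BDS},
with our distribution of $Q$. There $X$ consists of the $2^{k-o(k)}$
monotone paths of length $k$ in a square grid, and again
$k^2/3\le n\le k^2$.

\section{Constructing Moments}\label{sec:moments}

This section is deterministic. Let $N$ be a symmetric binary
$m\times m$ matrix with unit diagonal and row sums at most $D$. A set
$V\subseteq[m]$ is \emph{stable} if $N_{ij}=0$ for all distinct
$i,j\in V$. Let $A$ be a symmetric matrix with
\[
  A_{ij}=0\ \text{ if }N_{ij}=1,\qquad |A_{ij}|\le\alpha,\qquad
  \|A\|\le\alpha\sqrt m\;.
\]
For $\rho>0$, put
\[
  w_{ij}:=(1-N_{ij})(1+A_{ij}),\qquad
  \mu_V:=\rho^{|V|}\prod_{i,j\in V,\ i<j}w_{ij}\;.
\]
We define a functional $\Lambda$ on polynomials in $y_1,\dots,y_m$ by
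reducing $y_i^2$ to $y_i$ and setting
$\Lambda(\prod_{i\in V}y_i):=\mu_V$. If a multilinear polynomial
vanishes on all incidence vectors of stable sets, then its coefficients
at stable sets vanish, by induction on their size. Since $\mu_V=0$ for
all other sets, $\Lambda$ maps such a polynomial to zero.

\begin{proposition}\label{prop:psd}
Let $g\ge2$ be an integer, $\delta:=(2g)^{-8}$, and
$G\ge\max\{1,\alpha\sqrt{\rho m}\}$. If
\begin{equation}\label{eq:hyp}
  \rho D\le\delta\quad\text{and}\quad
  (\alpha+\sqrt\rho)\,\big(G/\sqrt\delta\big)^{2g}\le1\;,
\end{equation}
then $\Lambda(p^2)\ge0$ for all polynomials $p$ of degree at most $g$.
\end{proposition}

The point is that $G$, which measures the strength of the correlations,
may be large if $\rho$ and $\alpha$ are small. We assume~\eqref{eq:hyp}
for the rest of the section; it implies $\alpha g^2\le1/2$.

\subsection{Norm estimates}

For $I,J\subseteq[m]$, regarded as the two separate sides of a
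bipartite graph, define
\[
  K(I,J):=\sum_{E_N,E_A}\ \prod_{(i,j)\in E_N}(-N_{ij})
  \prod_{(i,j)\in E_A}A_{ij}\;.
\]
The sum is over all $E_N,E_A\subseteq I\times J$ whose union covers
both sides. Thus $K(\emptyset,\emptyset)=1$, and $K(I,J)=0$ if exactly
one side is empty. Expanding the product gives
\begin{equation}\label{eq:expand}
  \prod_{i\in V,\,j\in V'}w_{ij}=\sum_{I\subseteq V,\,J\subseteq V'}K(I,J)\;.
\end{equation}
Let $K_{s,s'}$ be the matrix with entries $\rho^{(s+s')/2}K(I,J)$ for
$|I|=s$ and $|J|=s'$.

\begin{lemma}\label{lem:norm}
For $1\le s,s'\le g$ we have
$\|K_{s,s'}\|\le3\,(2g^3\sqrt\delta)^{s+s'}$.
\end{lemma}
\begin{proof}
We pass to the larger matrix whose rows and columns are indexed by all
tuples in $[m]^s$ and $[m]^{s'}$. Then $E_N$ and $E_A$ are edge sets on
$s$ row vertices and $s'$ column vertices, and an entry of the matrix
corresponds to a labeling of these vertices by elements of $[m]$.

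We first group the sets $E_N$ as in Penrose's tree-graph
identity~\cite{Pen}. Order all possible edges, and assign to $E_N$ its
greedy spanning forest $T$. The sets assigned to $T$ arise by adding
any subset of those edges whose ends are joined by a path of earlier
edges in $T$. Their total contribution is $\prod_T(-N_{ij})$ times the
product of $1-N_{ij}$ over these optional edges. The latter product
consists of one binary factor for each tree of $T$.

Our matrix is therefore a sum of matrices indexed by pairs $(T,E_A)$.
Each summand is a tensor product over the connected components $H$ of
the multigraph with edge sets $T$ and $E_A$. Let $M_H$ be the factor of
a component with $v$ vertices and $a$ edges from $E_A$, and let $\nu$
of its vertices be uncovered by $T$. We claim that
\begin{equation}\label{eq:comp}
  \|M_H\|\le\delta^{v/2}\alpha^{\max\{a-v,0\}}\;.
\end{equation}
The entries of $M_H$ are at most $\rho^{v/2}\alpha^a$ in absolute
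value. Once the labels on one side are fixed, a nonzero entry leaves at
most $D$ labels for each vertex on the other side that is covered by
$T$. The norm is at most the geometric mean of the largest absolute row
sum and the largest absolute column sum, so
\begin{equation}\label{eq:schur}
  \|M_H\|\le\alpha^a(\rho m)^{\nu/2}(\rho D)^{(v-\nu)/2}\;.
\end{equation}
If $a=0$, then $\nu=0$ and~\eqref{eq:comp} follows. If $a\ge1$, it
suffices by~\eqref{eq:hyp} to prove
$\|M_H\|\le(\alpha+\sqrt\rho)G^v\alpha^{\max\{a-v,0\}}$. We distinguish
three cases.

\emph{Case 1: $H$ has no edge of $T$.} Then $a\ge v-1$. Choose an edge
and fix the labels of the other $v-2$ vertices. This splits $M_H$ into
$m^{v-2}$ blocks. Each block arises from $A$ by scaling rows and
columns, and has norm at most $\rho^{v/2}\alpha^{a-1}\|A\|$. The
squared norm of a matrix is at most the sum of the squared norms of its
blocks. Hence
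\[
  \|M_H\|\le m^{(v-1)/2}\rho^{v/2}\alpha^a\le\sqrt\rho\,G^{v-1}\alpha^{a-v+1}\;.
\]

\emph{Case 2: $H$ has an edge of $T$ and $a>\nu$.}
Then~\eqref{eq:schur} gives $\|M_H\|\le\alpha^{a-\nu}G^\nu$. This is
enough, because $\nu\le v-2$.

\emph{Case 3: $H$ has an edge of $T$ and $1\le a\le\nu$.} Merge all
vertices covered by $T$. The edges from $E_A$ then form a connected
multigraph with $\nu+1$ vertices and at most $\nu$ edges, that is, a
tree. It has a leaf other than the merged vertex. So $H$ has a vertex
$o$ of degree one, attached to a vertex $o'$ by an edge from $E_A$.
After transposing, we may assume that $o$ is a column vertex.

Let $M'_i$ consist of those rows of $M_{H-o}$ in which $o'$ has label
$i$. We bound its Frobenius norm by summing over labels along a
spanning tree of $H-o$ rooted at $o'$, estimating all other factors by
one. Each further vertex contributes at most
$\max\{\rho D,\rho m\alpha^2\}\le G^2$, so
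$\|M'_i\|_F^2\le\rho G^{2(v-2)}$. Split a vector $\xi$ into parts
$\xi_i$ according to the label of $o'$. The part of $\xi^\top M_H$ in
which $o$ has label $j$ equals $\sqrt\rho\sum_iA_{ij}\xi_i^\top M'_i$.
Therefore
\[
  \|\xi^\top M_H\|^2\le\rho\|A\|^2\sum_i\|\xi_i^\top M'_i\|^2
  \le\rho\,G^{2(v-1)}\|\xi\|^2\;.
\]
As $a\le v$, this completes the proof of~\eqref{eq:comp}.

By multiplying over the components, \eqref{eq:comp} also holds for a
whole summand, with $v=s+s'$ and $a=|E_A|$. There are at most
$v^v\le(2g)^v$ forests and at most $g^{2a}$ sets $E_A$ of size $a$.
Finally, $\sum_{a\ge0}g^{2a}\alpha^{\max\{a-v,0\}}\le3g^{2v}$.
\end{proof}

\subsection{Positivity}

\begin{proof}[Proof of Proposition~\ref{prop:psd}]
We may assume $p=\sum_Vp_V\prod_{i\in V}y_i$, where $V$ ranges over the
stable sets of size at most $g$. For stable sets $V$ and $V'$,
\[
  \mu_{V\cup V'}=\sum_{U\subseteq V\cap V'}\frac{\mu_V\mu_{V'}}{\mu_U}
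  \prod_{i\in V\setminus U,\ j\in V'\setminus U}w_{ij}\;.
\]
Indeed, the term $U=V\cap V'$ equals the left hand side, and every
other term contains a factor $w_{ii}=0$. Put
$h_U:=\sum_{V\supseteq U}p_V\mu_V$, which is zero unless $U$ is stable
and $|U|\le g$. Using~\eqref{eq:expand}, we obtain
\[
  \Lambda(p^2)=\sum_{U\text{ stable}}\frac1{\mu_U}
  \sum_{I,J\subseteq[m]\setminus U}h_{U\cup I}\,K(I,J)\,h_{U\cup J}\;.
\]
The terms with $I=J=\emptyset$ add up to
$Z:=\sum_{U\text{ stable}}h_U^2/\mu_U\ge0$. The others add up to
\[
  \sum_{s,s'=1}^g\ \sum_{U\text{ stable}}\xi_{U,s}^\top K_{s,s'}\,\xi_{U,s'}\;,
\]
where $\xi_{U,s}(I):=h_{U\cup I}/\sqrt{\mu_U\rho^s}$ if
$I\cap U=\emptyset$, and $\xi_{U,s}(I):=0$ otherwise. Whenever this
entry is nonzero, we have
$\mu_{U\cup I}\le(1+\alpha)^{g^2}\mu_U\rho^s\le2\mu_U\rho^s$. A set of
size at most $g$ has at most $g^s$ subsets of size $s$, so
$\sum_U\|\xi_{U,s}\|^2\le2g^sZ$. By the Cauchy--Schwarz inequality and
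Lemma~\ref{lem:norm},
\[
  \Lambda(p^2)\ge Z-6Z\sum_{s,s'\ge1}\big(2g^{7/2}\sqrt\delta\big)^{s+s'}
  \ge Z-6Z\sum_{s,s'\ge1}8^{-s-s'}\ge0\;.\qedhere
\]
\end{proof}

\section{Analysis of the Leaves}\label{sec:leaves}

We treat the three problems together by means of the following notion.
Let $B$ be a bipartite multigraph with $t\le k$ vertices on each side.
Let $u$ and $v_f$, $f\in E(B)$, be binary vectors in $\R^n$ with
pairwise disjoint supports, where each $v_f$ has one or two ones. In
particular, $|E(B)|\le n$. For a perfect matching $M$ of $B$, put
\[
  x(M):=u+\sum_{f\in M}v_f\;.
\]
If all these vectors have $k$ ones, we call their set $Y$ a
\emph{matching family of order $t$}. The map $M\mapsto x(M)$ is
injective.

The perfect matching polytope of $B$ is described by nonnegativity and
the degree equations. By Farkas' lemma, each affine function $a$ that
is nonnegative on $Y\ne\emptyset$ can thus be written as
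\begin{equation}\label{eq:farkas}
  a(x(M))=a_0+\sum_{f\in M}a_f\qquad\text{with }a_0\ge0,\ a_f\ge0\;.
\end{equation}
Our aim is to show that a leaf contains few elements of any matching
family of large order.

\begin{proposition}\label{prop:leaf}
Assume that (i)--(iii) of Lemma~\ref{lem:random} hold. Let $Y$ be a
matching family of order $t$, let $\kappa:=\ell k/t$, and let $d\ge1$
satisfy $\kappa^d\le k^{10^{-4}}$. If $S\subseteq Y$ and
$\beta_d(S\mid Y)\ge\tau$, then $|S|\le\kappa^{321dt}$.
\end{proposition}

For the rest of this section we make these assumptions and put
\[
  b:=\lceil\kappa^{320d}\rceil,\qquad m:=\lceil bt/\ell^5\rceil,\qquad
  D:=b\ell^4\;.
\]
Then $4d\le\ell\le\kappa$, $k\le m\le k^{1.04}$, and $D\le k^{0.04}$.

\subsection{Finding many short exchanges}

Let $F\subseteq E(B)$. A perfect matching $M$ is \emph{flexible in
$F$} if there are $m$ $M$-alternating cycles in $F$, not necessarily
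distinct, with the following properties. Each cycle contains at most
$7\ell^3$ edges of $M$. Each edge of $M$ lies on at most $b$ of the
cycles. Each cycle has a marked edge outside $M$, and the $m$ marked
edges are distinct. Cycles consisting of two parallel edges are
allowed.

We need the following form of the region growing technique of Leighton
and Rao~\cite{LR}.

\begin{lemma}\label{lem:grow}
From a digraph with at most $t$ nodes one can delete at most $t/\ell$
nodes so that, in the remaining digraph, every arc lying on a directed
cycle lies on one of length at most $7\ell^3$.
\end{lemma}
\begin{proof}
Let $\eta:=1/(2\ell^2)$ and $r:=\lceil3\ell^3\rceil$, so that
$(1+\eta)^r>k$ and $2r+1\le7\ell^3$. Suppose that a strong component
contains an arc $(v,w)$ such that the distance from $w$ to $v$ exceeds
$2r$. Within the component, the out-ball of $w$ and the in-ball of $v$
of radius $r$ are disjoint. One of them thus contains at most half of
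the component. Among the corresponding balls
$U_0\subseteq\dots\subseteq U_r$, some $i<r$ satisfies
$|U_{i+1}|\le(1+\eta)|U_i|$. Delete the nonempty set
$U_{i+1}\setminus U_i$ and charge $\eta$ to each node of $U_i$. The
strong component of each charged node is now contained in $U_i$, so its
size has at least halved. We repeat this as long as possible. The
number of deleted nodes is at most $\eta t\log_2k\le t/\ell$.
\end{proof}

\begin{lemma}\label{lem:count}
For every $F\subseteq E(B)$, at most $(Cb)^t$ perfect matchings $M$
with $|M\setminus F|\le t/\ell$ are not flexible in $F$.
\end{lemma}
\begin{proof}
Let $M$ be such a matching. Form a digraph whose nodes are the edges in
$M\cap F$. Each edge of $F\setminus M$ joining the left end of a node
$f$ to the right end of a node $f'$ gives an arc $(f,f')$, possibly a
loop. Directed cycles correspond to $M$-alternating cycles in $F$.

We select cycles of length at most $7\ell^3$ greedily. Each new cycle
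must avoid all nodes already lying on $b$ selected cycles, and it must
contain an unmarked arc, which we then mark. As $M$ is not flexible,
this stops after fewer than $m$ steps. At most
$7\ell^3(m-1)/b\le t/\ell$ nodes then lie on $b$ cycles. Delete them
and apply Lemma~\ref{lem:grow}. The remaining nodes form a matching
$M'\subseteq M$ with $|M\setminus M'|\le3t/\ell$. Every arc on a
directed cycle of the remaining digraph is marked, as otherwise we
could have continued.

Let $F'$ be the subgraph of $F$ induced by the vertices of $M'$. Any
perfect matching of $F'$ differs from $M'$ by alternating cycles, so it
uses only edges of $M'$ and marked edges. These are at most
$t+m\le bt$ edges. Hence $F'$ has at most
$\sum_{j\le t}\binom{bt}j\le(eb)^t$ perfect matchings.

We can thus specify $M$ in three steps. First, choose a vertex set on
which $F$ has at most $(eb)^t$ perfect matchings; there are at most
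$4^t$ choices. Second, choose one of these matchings. Third, choose the
other edges, in at most $(n+1)^{3t/\ell}\le e^{7t}$ ways.
\end{proof}

\subsection{From exchanges to weak bounds}

Let $M$ be flexible. Exchanging along the $i$-th cycle changes $x(M)$
by a vector $\gamma_i\in\{0,\pm1\}^n$. Choose $e_i$ in the support of
$v_f$, where $f$ is the $i$-th marked edge. This yields an
$(m,D)$-system in which $i\sim j$ holds exactly if the two cycles share
an edge of $M$. Let $\rho:=1/(b\ell^{12})$, so that
$t\ell^{-17}\le\rho m\le2t\ell^{-17}$.

\begin{lemma}\label{lem:gap}
There is $L\in R_d(Y)$ with $L(x)=x(M)+\rho\sum_i\gamma_i$ and
$L(q)<\lb k-3\Delta$.
\end{lemma}
\begin{proof}
Let $N$ be the matrix of the relation $\sim$, and put
\[
  g:=2d,\qquad G:=\kappa^{36},\qquad\alpha:=G/\sqrt k,\qquad
  A_{ij}:=-\frac{\alpha k}{\ell}\,(1-N_{ij})\,W_{e_ie_j}\;.
\]
By Lemma~\ref{lem:random}(ii), we have $|A_{ij}|\le\alpha$ and
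$\|A\|\le C\alpha(\sqrt m+D)/\sqrt\ell\le\alpha\sqrt m$. Moreover,
$\rho D=\ell^{-8}\le\delta$ and
$(G/\sqrt\delta)^{2g}\le\kappa^{160d}$. Since
$\sqrt\rho\,\kappa^{160d}\le\ell^{-6}$ and
$\alpha\kappa^{160d}\le k^{-0.4}$, condition~\eqref{eq:hyp} holds.
Define
\[
  L(p):=\Lambda\Big(p\big(x(M)+\textstyle\sum_iy_i\gamma_i\big)\Big)\;.
\]
If $y$ is the incidence vector of a stable set, the corresponding
cycles are vertex disjoint and the argument of $p$ lies in $Y$. So
$L(p)=0$ whenever $p$ vanishes on $Y$. On $Y$, the indicator of an edge
of $B$ is a coordinate of $x$. By~\eqref{eq:farkas} and $x_e^2=x_e$,
the polynomial in~\eqref{eq:hier} thus agrees on $Y$ with a nonnegative
combination of squares of polynomials of degree at most $2d$.
Proposition~\ref{prop:psd} now gives $L\in R_d(Y)$.

The vector $z:=L(x)$ is as claimed. It lies in $\conv Y$
by~\eqref{eq:hier}, so $z^\top Wz\le\Delta$. From~\eqref{eq:q} and the
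definition of $\Lambda$,
\[
  L(q)=\lb k+z^\top Wz+\rho\sum_i\gamma_i^\top W\gamma_i
  -\rho^2\sum_{i\sim j}\gamma_i^\top W\gamma_j
  -\rho^2\,\frac{\alpha k}\ell\,\Phi\;.
\]
As $|\gamma_i^\top W\gamma_j|\le\ell^9/k$, the two sums contribute at
most $2\ell^9$. By Lemma~\ref{lem:random}(iii),
\[
  \rho^2\,\frac{\alpha k}\ell\,\Phi\ge\frac{\alpha(\rho m)^2}{20k\ell}
  \ge\frac{\alpha t^2}{20k\ell^{35}}\ge\frac{\alpha k}{20\kappa^{35}}
  \ge\frac{\ell\sqrt k}{20}\;.
\]
For large $k$, this exceeds $4\Delta+2\ell^9$.
\end{proof}

The point $L(x)$ need not belong to $\conv S$. We overcome this by
duality, which tells us in which subgraph $F$ to look for exchanges.

\begin{proof}[Proof of Proposition~\ref{prop:leaf}]
Let $S\ne\emptyset$. Let $\mathcal L\subseteq R_d(Y)$ consist of the
evaluations at the points of $Y$ and of the functionals of
Lemma~\ref{lem:gap}, for all flexible matchings and all choices of
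cycles and marks. This set is finite. Minimizing $L(q)$ over
$L\in\conv\mathcal L$ subject to $L(x)\in\conv S$ is a feasible linear
program with value at least $\tau$. Its dual provides an affine
function $\psi$ with
\[
  \psi(L(x))\le L(q)\ \text{ for }L\in\mathcal L,\qquad
  \psi(x)\ge\tau\ \text{ for }x\in S\;.
\]
The function $a:=\lb k+\Delta-\psi$ is nonnegative on $Y$ and at most
$3\Delta$ on $S$. Write it as in~\eqref{eq:farkas} and let
$F:=\{f\mid a_f\le3\Delta\ell/t\}$. Then $|M\setminus F|\le t/\ell$
whenever $x(M)\in S$.

Suppose that such an $M$ is flexible in $F$, and let $L$ be the
corresponding functional. Each exchange adds at most $7\ell^3$ edges,
all from $F$. Hence
\[
  a(L(x))\le3\Delta+\rho m\cdot7\ell^3\cdot3\Delta\ell/t\le4\Delta\;.
\]
This gives $L(q)\ge\psi(L(x))\ge\lb k-3\Delta$, contradicting
Lemma~\ref{lem:gap}. By Lemma~\ref{lem:count}, we conclude
$|S|\le(Cb)^t\le\kappa^{321dt}$.
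\end{proof}

\section{Lower Bounds on the Tree Size}\label{sec:lower}

In this section we assume (i)--(iii) of Lemma~\ref{lem:random} and
$1\le d\le\varepsilon_0\ell/\log\ell$. The latter means
$\ell^d\le k^{\varepsilon_0}$.

\subsection{Arbitrary disjunctions}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Let $Y\subseteq\hat X$ be a matching family of order $t\ge k/3$. Each
member $S$ of the cover satisfies $\beta_d(S\cap Y\mid Y)\ge\tau$.
Proposition~\ref{prop:leaf} applies with $\kappa\le3\ell$, so the cover
has at least $|X\cap Y|\,(3\ell)^{-321dk}$ members. It suffices to find
$Y$ with $|X\cap Y|\ge|X|/C^k$ for~(a), and with
$|X\cap Y|\ge|X|^{1/2}/C^k$ for~(b).

For assignments take $Y=X$. For spanning trees, number the vertices
$0,\dots,k$ and let each vertex $i\ge1$ choose one edge to a smaller
vertex. The resulting $k!$ trees form a matching family of order $k$,
where $B$ consists of $k$ disjoint bundles of parallel edges.

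For tours in~(a), we use Szele's averaging argument~\cite{Sze}. A random
orientation of $K_k$ has $(k-1)!/2^k$ directed Hamiltonian cycles in
expectation, so some orientation has at least that many. Its directed
cycle covers are 2-factors of $K_k$. They are also the perfect matchings
of the bipartite graph joining tails to heads. So they form a matching
family of order $k$.

For (b), let $t:=2\lfloor(k-1)/4\rfloor$. Choose vertices
$o_0,\dots,o_t$ and two further disjoint sets of $t/2$ vertices each.
Let $u$ be a path from $o_t$ to $o_0$ through all other vertices.
Between $o_{j-1}$ and $o_j$ we insert one vertex, from the first set if
$j$ is odd and from the second set if $j$ is even. Each insertion uses
two edges, and different insertions use different edges. We obtain a
matching family of order $t$ consisting of $((t/2)!)^2$ tours.
\end{proof}

\subsection{Branching on variables}

Here we cannot afford to lose a factor $C^k$. Instead, we look at the
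nodes in which only $t:=\lceil k^{1-3\varepsilon_0/d}\rceil$ ones are
still to be placed. For a binary vector $u$, let
$X_u:=\{x\in X\mid x\ge u\}$.

\begin{lemma}\label{lem:face}
Let $u$ have $k-t$ ones, and let $S$ arise from $X_u$ by fixing some
variables to zero. If $\beta_d(S\mid S)\ge\tau$, then
$|S|\le k^{-t/4}|X_u|$.
\end{lemma}
\begin{proof}
Let $S\ne\emptyset$. A matching family $Y\subseteq S$ of order between
$t/4$ and $t$ satisfies $\beta_d(Y\mid Y)\ge\tau$ and
$\kappa^d\le(4\ell)^dk^{3\varepsilon_0}\le k^{5\varepsilon_0}$. By
Proposition~\ref{prop:leaf},
\begin{equation}\label{eq:small}
  |Y|\le k^{t/1000}\;.
\end{equation}
We also have $t!\ge k^{0.99t}$ and $\lfloor t/3\rfloor!\ge k^{0.3t}$.

\emph{Assignments.} The set $S$ itself is a matching family of order
$t$, and $|X_u|=t!$.

\emph{Tours.} The edges of $u$ form $t$ disjoint paths, where single
vertices count as paths. A tour in $X_u$ can be written in exactly $2t$
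ways as a sequence of these paths, each with a direction. Call two
sequences equivalent if they differ by a permutation of the directed
paths in the positions $2,5,\dots,3t'-1$, where
$t':=\lfloor t/3\rfloor$. Placing a path in such a position uses two
edges. No two of these positions have a common neighbor, so different
placements use different edges. Each class therefore gives a matching
family of order $t'$ with $t'!$ elements. Its intersection with $S$ is
empty or again a matching family, obtained by deleting edges of $B$.
Summing~\eqref{eq:small} over the classes gives
$|S|/|X_u|\le k^{t/1000}/t'!$.

\emph{Spanning trees.} Contract $u$, and delete loops and the edges
fixed to zero. Then $S$ is the set of spanning trees of a connected
multigraph with $t+1$ vertices. Let $h:=\lceil k^{1/4}\rceil$. We order
the vertices greedily, starting anywhere. If some vertex has more than
$h$ edges to the vertices already placed, we place it next and call it
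\emph{rich}. Otherwise we place any neighbor of the placed vertices.
Let $r$ be the number of rich vertices. Choosing one backward edge at
each vertex but the first gives a matching family $Y\subseteq S$ of
order $t$ with $|Y|\ge(h+1)^r$.

Sort the backward edges of each vertex by the position of their earlier
end, and call the first $h$ of them \emph{ordinary}. If an edge is not
ordinary, its later end is rich, and so is the successor of its earlier
end. Such edges thus span at most $2r$ vertices, and a tree contains at
most $2r$ of them. There are at most $ht$ ordinary edges, and
$n+1\le(h+1)^8$. Hence
\[
  |S|\le(eh)^t(n+1)^{2r}\le(eh)^t|Y|^{16}\le k^{0.3t}\;,
\]
whereas $|X_u|\ge t!$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Extend the given tree until all variables are fixed in every leaf. Call
a node \emph{critical} if it is the first on its path from the root in
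which $k-t$ variables are fixed to one. The critical nodes partition
$X$. Any two of them fix some variable to different values, so they
have different sets $u$ of variables fixed to one.

If a critical node is not an inner node of the original tree, then
Lemma~\ref{lem:face} applies to it, by monotonicity of $\beta_d$.
Together, these nodes contain at most
\[
  k^{-t/4}\sum_{|u|=k-t}|X_u|=k^{-t/4}\binom kt|X|
  \le\big(ek^{3\varepsilon_0-1/4}\big)^t|X|\le|X|/2
\]
solutions. Every critical node contains at most $n^t$ solutions. So the
original tree has at least $|X|/(2n^t)$ inner nodes, and at least as
many leaves. Finally,
$2n^t\le\exp(3t\ell)\le\exp(k^{1-\varepsilon_0/d})$, because
$k^{\varepsilon_0/d}\ge\ell$.
\end{proof}

\paragraph{Independent costs}
The proofs of Theorems~\ref{thm:var} and~\ref{thm:gen} use the
objective only through~\eqref{eq:q} and Lemma~\ref{lem:random}. Let
$\Gamma$ be a matrix with independent uniform entries in $[0,1]$, and
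put $W_{ef}:=(\Gamma_{ef}+\Gamma_{fe}-1)/\sqrt n$. On binary vectors
with $k$ ones, $x^\top\Gamma x=(k^2+\sqrt n\,x^\top Wx)/2$. This matrix
$W$ has mean zero and uncorrelated entries of variance $1/(6n)$ above
the diagonal. It satisfies~\eqref{eq:conc}, since a uniform variable is
a Lipschitz image of a Gaussian one. The proof of
Lemma~\ref{lem:random} needs nothing else. Both theorems therefore
also hold for the exact minimization of $x^\top\Gamma x$ over $X$, and
in particular for random quadratic assignment problems.

\section{Upper Bounds on the Tree Size}\label{sec:upper}

A \emph{partial solution} is a matching of an initial set of rows, a
forest, or a path starting at a fixed vertex, depending on the problem.
For $j\ge1$, the number of partial solutions with $k-j$ edges is at
most
\begin{equation}\label{eq:partial}
  2k\,|X|/j!\;.
\end{equation}
Indeed, it is $k!/j!$ for assignments and $(k-1)!/(j-1)!$ for tours.
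For trees, it is at most the number $\binom kj(k+1)^{k-j}$ of rooted
forests with $j+1$ components. Pruning is possible because the optimum
lies well below the typical value $\lb k$.

\begin{lemma}\label{lem:opt}
There is $\Delta_0=c_3\sqrt{k\ell}$ such that
$q^*\le\lb k-\Delta_0$ w.h.p.
\end{lemma}
\begin{proof}
Let $j:=\lfloor\eta k\rfloor$ for a small constant $\eta<1/2$. The
constants below do not depend on $\eta$. Fix a partial solution $u$
with $k-j$ edges. The set $Y:=\{x-u\mid x\in X_u\}$ has at least
$(j-1)!=k^{(1-o(1))j}$ elements. For each $y\in Y$, at most
$2^j(n+1)^{j/10}$ elements $y'$ satisfy $|y\setminus y'|\le j/10$. So
$Y$ contains at least $k^{j/2}$ vectors at mutual distance at least
$\sqrt{j/5}$.

Let $\zeta$ be a standard Gaussian vector in $u^\perp\supseteq Y$.
Sudakov's inequality~\cite[Section~7.4]{Ver} states that the expected
maximum of $\zeta^\top y$ over $r$ vectors at mutual distance at least
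$s$ is at least a positive constant times $s\sqrt{\log r}$. Together
with Gaussian concentration, it shows that w.h.p.\
$\min_{y\in Y}\zeta^\top y\le-c_4j\sqrt\ell$ and $\|\zeta\|\le2k$.

By~\eqref{eq:conc}, w.h.p.\ $|u^\top Wu|\le\ell$ and
$|y^\top Wy|\le C\eta^{3/2}\sqrt{k\ell}$ for all $y\in Y$. Let $v$ be
the projection of $Wu$ to $u^\perp$. Since
$\E\|Wu\|^2=(k-j)\|W\|_F^2/n\ge k/26$, we also get
$\|v\|\ge\sqrt k/6$ w.h.p. The distribution of $v$ is invariant under
orthogonal maps fixing $u$, so we may couple $v$ and $\zeta$ to have
the same direction. Then w.h.p.
\[
  q^*-\lb k\le\min_{y\in Y}\big(u^\top Wu+2v^\top y+y^\top Wy\big)
  \le\ell-c_5\eta\sqrt{k\ell}+C\eta^{3/2}\sqrt{k\ell}\;.
\]
It remains to choose $\eta$ small enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For (a) and (b), we branch on a free variable in the first uncovered
row, on any free edge, or on a free edge from the end of the current
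path to a new vertex, respectively. If there is no such variable, the
linear relaxation is empty or consists of one feasible solution. In
each inner node, the variables fixed to one form a partial solution
$u$. Nodes with the same $u$ lie on one path of the tree, so there are
at most $n+1$ of them.

Fix an integer $t\le k^{3/4}$. Call $u$ \emph{typical} if
$u^\top Wu\ge-\Delta_0/4$ and $u^\top Wy\ge-\Delta_0/8$ for all binary
$y$ with at most $t$ ones. By~\eqref{eq:conc}, a given $u$ fails to be
typical with probability at most
\[
  2\exp(-c_6k\ell)+2(n+1)^t\exp(-c_6k^{5/4}\ell)\le e^{-k}\;.
\]
Consider a node in which $u$ is typical and has at least $k-t$ ones,
and let $z$ be in its linear relaxation. Then $z-u$ is a convex
combination of such vectors $y$, and $u^\top(z-u)=0$. For~(a), take
$t:=\lfloor\Delta_0/4\rfloor$. Convexity gives
\[
  q(z)\ge q(u)+2u^\top Q(z-u)\ge\lb k-t-\Delta_0/2>q^*\;.
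\]
For (b), take $t:=\lfloor c_7k^{3/4}\rfloor$ with $c_7$ small. For
every $L$ in the basic SDP relaxation, the matrix
$L((x-u)(x-u)^\top)$ is nonnegative and its entries sum to at most
$t^2$. By Lemma~\ref{lem:random}(ii),
\[
  L(q)\ge\lb k-\Delta_0/2-Ct^2\sqrt\ell/k>q^*\;.
\]
In both cases the node is pruned. By~\eqref{eq:partial} and Markov's
inequality, w.h.p.\ the number of inner nodes is at most
$k^C|X|\,(1/t!+e^{-k})$. This proves (a) and~(b).

For (c), split the coordinates into $\lceil n/h\rceil$ groups of size
at most $h:=\lfloor c_8\ell\rfloor$. Branch until the sum of the
variables in each group is determined. The number of patterns of sums
with total $k$ is at most
$\binom{\lceil n/h\rceil+k}{k}\le(Ck/\ell)^k$. For a given pattern, let
$J$ be the union of the groups with nonzero sum, so $|J|\le hk$. The
matrix $L(xx^\top)$ is positive semidefinite, has trace $k$, and is
supported on $J\times J$. Hence $L(q)\ge\lb k-k\|W_J\|$, and the node
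is pruned if $\|W_J\|\le\Delta_0/k$.

If $c_8$ is small enough, \eqref{eq:net} shows that this fails with
probability at most $k^{-c_9k}$. In that case we enumerate the at most
$(eh)^k$ subsets of $J$ with $k$ elements. The tree has polynomial
depth, and $(eh)^kk^{-c_9k}\to0$. By Markov's inequality, w.h.p.\ it
has at most $k^C(Ck/\ell)^k$ leaves. As $|X|\ge(k/3)^k$, this
proves~(c).
\end{proof}

\section{Conclusions}\label{sec:conc}

On the random instances considered here, branching on variables in a
simple order with the SOCP bound already attains the best saving
possible for that bound, up to a constant in the exponent. Neither
general disjunctions alone nor Lasserre relaxations of level
$o(\log k/\log\log k)$ alone can save an exponential factor. Their
combination can, but under the assumptions of Theorem~\ref{thm:gen}(a)
it still leaves $|X|^{1-o(1)}$ nodes. These statements are asymptotic.
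The constants are large, and we do not claim to predict the node counts
observed in~\cite{BDS}.

Three questions remain open. The first is the true dependence on $d$:
our upper bounds use only the first level, and our lower bounds stop at
levels of order $\log k/\log\log k$. The second is whether the exponent
$1/2$ in Theorem~\ref{thm:gen}(b) can be replaced by $1$. The third is
what happens if general branching constraints are themselves multiplied
in the hierarchy, or if one branches on lifted variables; our theorems
do not cover these cases.

\end{document}
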